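# Worst-Case Error Growth Is Superpolynomial in Sequential CP-Form Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

The CP-form nonlinear sufficient dimension reduction of Lin, Li and Xue (2025) extracts $d$ rank-one predictors, one at a time, from an estimated regression operator. They conjectured that the predictors inherit the convergence rate of the operator. We determine how far this holds for matrix predictors when the CP model is exact and every step is solved exactly. It is true for each fixed distribution, under a moment condition. When $d$ is fixed and the distribution may vary with the sample size, the sharp worst-case rate is the square root of the conjectured one. Our main result shows that errors can also compound across steps. For every large $d$, we construct a CP tensor with weights in $[1/2,1]$ and a perturbation of norm at most $\exp(-cd^{1/3})$ that causes an error of at least $cd^{1/6}$. Hence no Hölder bound holds with a constant polynomial in $d$. This perturbation arises as the regularization bias in specially designed Gaussian regressions. There, for a slowly decreasing ridge parameter $\epsilon$ and $d\asymp\log^3(1/\epsilon)$, the operator has error at most $\epsilon$ while the predictors have error at least $c/\log(1/\epsilon)$.

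## 1 Introduction

Sufficient dimension reduction (SDR) replaces a predictor by a few functions of it that determine the conditional distribution of the response (Li, 1991). Many SDR methods first estimate an operator and then decompose it. When the decomposition is an eigenvalue problem, matrix perturbation theory transfers the accuracy of the first stage to the second. This paper shows how badly the transfer can fail for a sequential tensor decomposition.

Linear SDR for tensors was developed by Li, Kim and Altman (2010) and Zhong, Xing and Suslick (2015), among others. Lin, Li and Xue (2025), henceforth LLX, obtained nonlinear versions. They combined generalized sliced inverse regression (Lee, Li and Chiaromonte, 2013) with singular-vector features like those of Virta and Artemiou (2023). Following Li and Song (2017), they gave a rate for the regression operator, and they conjectured the same rate for the CP-form predictors. Choi, Tang and Li (2026) have since sharpened the rate of generalized sliced inverse regression, which involves no tensor decomposition.

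Another relevant line of research concerns successive rank-one approximation. It is exact for orthogonally decomposable tensors, whose factors are orthonormal in every mode (Zhang and Golub, 2001). For symmetric tensors of this kind, Mu, Hsu and Goldfarb (2015, 2017) proved error bounds that are linear in a small perturbation. Their second paper uses relaxed orthogonality constraints and obtains dimension-free bounds. Auddy and Yuan (2020) proved dimension-free bounds that do not refer to any algorithm.

The tensors of LLX have only two orthonormal factors, so their problem is one of joint diagonalization. In the symmetric case, He and Kressner (2022) proved robust recovery for a randomized, non-sequential method. Li, Lu and Yu (2022) cautioned that exact orthogonality constraints let errors accumulate, and Mu, Hsu and Goldfarb (2017) observed numerically that such constraints reduce accuracy. For inexact deflation in principal component analysis, Liao et al. (2023) obtained exponentially growing upper bounds. Beltrán, Breiding and Vannieuwenhoven (2019) proved instability for a different family of tensor algorithms, based on matrix pencils. To our knowledge, no superpolynomial lower bound was known for orthogonally constrained rank-one approximation.

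We prove such a bound, together with upper bounds that delimit it. Our loss measures only the part of the signal that the extracted predictors miss, so it does not penalize confusion between nearly indistinguishable components. Joint least squares has loss at most twice the perturbation. The instability therefore comes from extracting the predictors sequentially.

Section 2 formulates the problem, Section 3 gives the perturbation bounds, and Section 4 gives their statistical consequences. All proofs are in the Supplementary Material that follows the conclusion.

## 2 Outline of the problem

### 2.1 The tensor regression operator

We recall the construction of LLX. Write the singular value decomposition of a random matrix as $X=\sum_iU_iV_i^{\mathsf T}$, where $\|U_i\|=\|V_i\|$ and $U_i$ has a positive first entry. Given kernels $\kappa_U,\kappa_V,\kappa_Y$ with Hilbert spaces $\mathcal H_U,\mathcal H_V,\mathcal H_Y$, put
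$$F(X)=\sum_i\{\kappa_U(\cdot,U_i)-E\kappa_U(\cdot,U_i)\}\otimes\{\kappa_V(\cdot,V_i)-E\kappa_V(\cdot,V_i)\}.$$
Let $\Sigma_{FF},\Sigma_{FY},\Sigma_{YY}$ be the covariance operators of $F(X)$ and $\kappa_Y(\cdot,Y)$. Hats denote their versions from $n$ independent observations. Define
$$R=\Sigma_{FF}^\dagger\Sigma_{FY},\qquad \hat R=(\hat\Sigma_{FF}+\epsilon_nI)^{-1}\hat\Sigma_{FY},\qquad s(Y)=R\{\kappa_Y(\cdot,Y)-E\kappa_Y(\cdot,Y)\}.$$
Suppose $\Sigma_{FY}=\Sigma_{FF}^{1+\beta}S$, where $0<\beta\le1$ and $S$ is Hilbert–Schmidt. Under their regularity assumptions, Theorem 6 of LLX gives
$$\|\hat R-R\|_{\rm HS}=O_P(\delta_n),\qquad \delta_n=\epsilon_n^\beta+\epsilon_n^{-1}n^{-1/2}.\tag{1}$$
Their conjecture is that the sufficient predictors also converge at the rate $\delta_n$.

### 2.2 The CP-sequence and its error

For a real Hilbert space $\mathcal W$, regard $T\in\mathcal H_U\otimes\mathcal H_V\otimes\mathcal W$ as a $\mathcal W$-valued bilinear map. Write $\|T\|$ for its Hilbert–Schmidt norm and $\|T\|_{\rm sp}$ for the maximum of $\|T(f,g)\|$ over unit $f,g$. Let $\mathcal C_d$ be the class of tensors
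$$T(f,g)=\sum_{k=1}^d\langle f,a_k\rangle\langle g,b_k\rangle u_k,\tag{2}$$
where $\{a_k\}$ and $\{b_k\}$ are orthonormal and $u_k\ne0$. We call the numbers $\|u_k\|$ the weights. The largest weight equals $\|T\|_{\rm sp}$.

**Definition 1.** A *CP-sequence* of a tensor $\hat T$ consists of pairs $(f_j,g_j)$, $j=1,\dots,d$, such that $(f_j,g_j)$ maximizes $\|\hat T(f,g)\|$ over unit vectors $f\perp f_1,\dots,f_{j-1}$ and $g\perp g_1,\dots,g_{j-1}$. Its *error* for a target $T$ is
$$\mathcal L=\Big\{\|T\|^2-\sum_{j=1}^d\|T(f_j,g_j)\|^2\Big\}^{1/2}.$$

In the regression problem we take
$$T(f,g)=\Sigma_{YY}^{1/2}R^*(f\otimes g),\qquad \hat T(f,g)=\hat\Sigma_{YY}^{1/2}\hat R^*(f\otimes g).\tag{3}$$
Then $\|T(f,g)\|^2=E\langle f\otimes g,s(Y)\rangle^2$, so Definition 1 is the sample version of Definition 3 and Proposition 3 of LLX. The condition $T\in\mathcal C_d$ is their CP model $s(Y)=\sum_{k\le d}u_k(Y)\,a_k\otimes b_k$. The estimated predictors are $\langle f_j\otimes g_j,F(X)\rangle$, and $\mathcal L^2$ is the mean squared distance from $s(Y)$ to the estimated CP envelope ${\rm span}\{f_j\otimes g_j\}$.

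For comparison, a best approximation to $\hat T$ with at most $d$ terms of the form (2) lies within $2\|\hat T-T\|$ of $T\in\mathcal C_d$. Its envelope therefore has error at most $2\|\hat T-T\|$.

## 3 Perturbation of the CP-Sequence

### 3.1 A fixed number of predictors

For a fixed target, the error is linear in the perturbation. No separation of the weights is needed.

**Theorem 1.** *For each $T\in\mathcal C_d$ there is $C(T)<\infty$ such that every CP-sequence of every $\hat T$ satisfies $\mathcal L\le C(T)\|\hat T-T\|$.*

Uniformly in the target, the exponent drops to one half.

**Theorem 2.** *For every $T\in\mathcal C_d$, every CP-sequence of every $\hat T$ satisfies*
$$\mathcal L^2\le5^d\,\|T\|_{\rm sp}\,\|\hat T-T\|_{\rm sp}.\tag{4}$$
*Conversely, for every small $\kappa>0$ there are $2\times2\times2$ tensors $T\in\mathcal C_2$ and $\hat T$, with $\|T\|\le2$ and $\|\hat T-T\|=\kappa$, for which every CP-sequence has $\mathcal L\ge\sqrt\kappa/4$.*

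### 3.2 A growing number of predictors

Our main result shows that the factor $5^d$ cannot be replaced by a polynomial.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every sufficiently large $d$ there are symmetric bilinear maps $T,\hat T:\mathbb R^d\times\mathbb R^d\to\mathbb R^{d+1}$ such that:*

1. *$T\in\mathcal C_d$, with all weights in $[1/2,1]$;*
2. *$\|\hat T-T\|\le\exp(-cd^{1/3})$;*
3. *every CP-sequence of $\hat T$ has $\mathcal L\ge cd^{1/6}$.*

Since $\sqrt d/2\le\|T\|\le\sqrt d$, the next corollary is immediate.

**Corollary 1.** *For large $d$, the best constant in (4) lies between $\exp(cd^{1/3})$ and $5^d$. There are no constants $C,k,\alpha>0$ such that $\mathcal L\le Cd^k\|\hat T-T\|^\alpha$ for all $d$, all $T\in\mathcal C_d$ with $\|T\|=1$, and all $\hat T$.*

The idea of the construction is as follows. The vectors $u_k$ form clusters, each slightly wider than the preceding one. The first cluster is so narrow that a tiny perturbation makes the procedure select a mixture of its components. To stay orthogonal to this mixture, the following vectors must all be slightly rotated.

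These rotations amplify an exponentially weak coupling to the next cluster. By the time the current cluster is exhausted, a mixture of the next cluster's components has been removed entirely, and the process restarts on a larger scale. We arrange for this to happen about $d^{1/3}$ times.

## 4 Asymptotic Theory

The conjecture of LLX does not specify whether the distribution is fixed. The answer depends on this distinction.

**Theorem 4.** *Let $d$ be fixed, $0<\beta\le1$ and $\epsilon_n\to0$. Suppose that $T$ in (3) belongs to $\mathcal C_d$, that $E\kappa_Y(Y,Y)^2<\infty$, and that (1) holds.*

1. *For a fixed distribution, $\mathcal L=O_P(\delta_n)$.*
2. *For a sequence of such distributions along which (1) holds and both $\|R\|_{\rm HS}$ and $E\kappa_Y(Y,Y)^2$ are bounded, $\mathcal L=O_P(\delta_n^{1/2})$.*

For the lower bounds, linear kernels suffice. Let $\Sigma$ be a positive definite operator on $\mathbb R^{d\times d}$, and view $T\in\mathcal C_d$ as a linear map from $\mathbb R^{d\times d}$ to a Euclidean space, with $T\Sigma T^*\prec I$. In the *Gaussian model* $(\Sigma,T)$, the matrix $X$ consists of a standard normal first row above an independent block $X'\sim N(0,\Sigma)$. The response is
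$$Y=TX'+\xi,\qquad \xi\sim N(0,I-T\Sigma T^*)\ \text{ independent of }X.$$
Take $\kappa_U(u,u')=\sum_{i\ge2}u_iu_i'$, and let $\kappa_V,\kappa_Y$ be the Euclidean inner products.

Changing the sign of the first row preserves the law of $X$ and negates both $\kappa_U(\cdot,U_i)$ and $\kappa_V(\cdot,V_i)$. These features therefore have mean zero. Consequently $F(X)=X'$, $\Sigma_{FF}=\Sigma$, $\Sigma_{YY}=I$ and $R=T^*$, in agreement with (3).

In these models we can also bound the loss in prediction. Let $\hat Z$ be the vector of estimated predictors at a new observation, and define, conditionally on the sample,
$$\mathcal P^2=E\|E(Y\mid X)-E(Y\mid\hat Z)\|^2 .$$

**Theorem 5.** *Let $0<\beta\le1$, $\epsilon_n\to0$ and $n^{-1/2}=O(\epsilon_n^{1+\beta})$, so that $\delta_n\asymp\epsilon_n^\beta$. There is a sequence of Gaussian models with $d=2$, $Y\in\mathbb R^2$, $\Sigma\preceq I$ and $\|S\|_{\rm HS}\le2$ along which (1) holds and*
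$$P\big(\mathcal L\ge\mathcal P\ge\epsilon_n^{\beta/2}/8\big)\to1.$$

Thus part 2 of Theorem 4 is sharp. Theorem 5 covers the tuning that minimizes $\delta_n$. With that tuning and $\beta=1$, the conjectured rate $n^{-1/4}$ becomes $n^{-1/8}$.

When $d$ grows, no power of $\delta_n$ survives.

**Theorem 6.** *There is an absolute constant $c>0$ such that, for every small $\epsilon>0$, some Gaussian model with*
$$d\asymp\log^3(1/\epsilon),\qquad \dim Y\le d,\qquad I/2\preceq\Sigma\preceq2I,\qquad\|R\|_{\rm HS}=1/2$$
*has the following property. With the ridge parameter held at $\epsilon$,*
$$P\big\{\|\hat R-R\|_{\rm HS}\le\epsilon,\ \ \min(\mathcal L,\mathcal P)\ge c/\log(1/\epsilon)\big\}\to1\qquad(n\to\infty).$$
*The same conclusion holds along these models for some sufficiently slowly decreasing sequence $\epsilon=\epsilon_n\to0$, with $\beta=1$, $\|S\|_{\rm HS}\le1$ and $\delta_n\le2\epsilon_n$.*

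## 5 Conclusion

Under an exact CP model, the sequential predictors inherit the rate of the regression operator at each fixed distribution. Their worst-case rate for fixed $d$ is its square root, and no Hölder bound holds with a constant polynomial in $d$. Joint least squares avoids both losses, so our lower bounds concern the sequential method and are not minimax bounds.

Several questions remain open. We have not closed the gap between $\exp(cd^{1/3})$ and $5^d$. The perturbation in Theorem 3 is designed, and we do not know whether isotropic noise has the same effect. We have also not proved Theorem 6 for a ridge parameter that decreases polynomially in $n$.

## Supplementary Material

Auxiliary notation is local to each section. We write $x[k]$ for the $k$th coordinate of a vector $x$.

### S.1 Proof of Theorem 1

Put $\delta=\|\hat T-T\|$, and let constants depend on $T$. We show by induction on $d$ that the CP-sequence is within $O(\delta)$ of the pairs of some representation (2) of $T$. This implies the theorem. We may assume that $\delta$ is small.

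Let $(f,g)$ be the first pair, and write $\hat T(f,g)=\tau w$ with $\tau>0$ and $\|w\|=1$. Let $\sigma=\|T\|_{\rm sp}$ and $T_w=\sum_l\langle w,u_l\rangle a_l\otimes b_l$. The pair $(f,g)$ is a leading singular pair of $\langle w,\hat T(\cdot,\cdot)\rangle$. Hence $|\tau-\sigma|\le\delta$ and
$$T_wg=\tau f+O(\delta),\qquad T_w^*f=\tau g+O(\delta).\tag{S1}$$

Change the signs of the pairs $(b_l,u_l)$ so that $\langle w,u_l\rangle\ge0$. Some $k$ has $\langle w,u_k\rangle\ge\sigma-2\delta$. For small $\delta$, this forces $\|u_k\|=\sigma$ and $w=u_k/\sigma+O(\sqrt\delta)$. Let $A=\{l:u_l=u_k\}$. Then $\langle w,u_l\rangle\le\sigma-c$ for $l\notin A$, with $c=c(T)>0$.

By (S1), the components of $f$ and $g$ orthogonal to $\{a_l\}_{l\in A}$ and $\{b_l\}_{l\in A}$ are $O(\delta)$. Also $\langle f,a_l\rangle=\langle g,b_l\rangle+O(\delta)$ for $l\in A$. Applying one orthogonal transformation to both families leaves $T$ unchanged. Thus $(f,g)$ is within $O(\delta)$ of a pair $(a,b)$ in some representation of $T$.

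Choose orthogonal operators $O_U,O_V$ within $O(\delta)$ of the identity with $O_Ua=f$ and $O_Vb=g$. On $a^\perp\times b^\perp$, the tensor $\hat T(O_U\cdot,O_V\cdot)$ is within $O(\delta)$ of the restriction of $T$. Up to isometries, that restriction is one of finitely many members of $\mathcal C_{d-1}$. The induction hypothesis completes the proof. ∎

### S.2 Proof of Theorem 2

**Lemma S1.** *Let $S(x)=\sum_kx[k]^2\rho_kv_k$ on a Euclidean space, where the $v_k$ are unit vectors and $\rho_1\ge\rho_2\ge\dots\ge0$. Suppose $\rho_{m+1}=\rho_{m+2}=t$. For orthonormal $\xi_1,\dots,\xi_m$, put $Z=\sum_{k\le m}\rho_k-\sum_i\|S(\xi_i)\|$. Then $Z\ge0$, and some unit $x\perp\xi_1,\dots,\xi_m$ has $\|S(x)\|\ge t-2Z$.*

*Proof.* Let $H=\sum_i\xi_i\xi_i^{\mathsf T}$ and $P=I-H$. Choose unit vectors $w_i$ with $\langle w_i,S(\xi_i)\rangle=\|S(\xi_i)\|$. Since ${\rm tr}\,H=m$, we have $Z=Z'+Z''$, where
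$$Z'=\sum_{k\le m}(\rho_k-t)P_{kk}+\sum_{k>m}(t-\rho_k)H_{kk},\qquad Z''=\tfrac12\sum_{i,k}\rho_k\xi_i[k]^2\|v_k-w_i\|^2 .$$
Both are nonnegative. Consider
$$D=\sum_{k\le m+2}\{tP_{kk}-\langle v_k,S(Pe_k)\rangle\}=\sum_{k\le m+2}\sum_lP_{kl}^2\,(t-\rho_l\langle v_k,v_l\rangle).$$
For $k\le m+2$, the last factor is at most $|t-\rho_l|+\frac12\min(\rho_k,\rho_l)\|v_k-v_l\|^2$. The terms $|t-\rho_l|$ contribute at most $Z'$, because $P$ and $H$ are projections and $P_{kl}=-H_{kl}$ for $k\ne l$.

For the other terms, set $G_{kl}=\sum_i\xi_i[k]\xi_i[l](v_k-w_i)$. Then
$$H_{kl}(v_k-v_l)=G_{kl}-G_{lk},\qquad\sum_l\|G_{kl}\|^2=\sum_i\xi_i[k]^2\|v_k-w_i\|^2 .$$
They therefore contribute at most $2\sum_{k,l}\rho_k\|G_{kl}\|^2=4Z''$. So $D\le4Z$.

If $t_*$ is the maximum of $\|S(x)\|$ over unit vectors in the range of $P$, then $D\ge(t-t_*)\sum_{k\le m+2}P_{kk}$. This sum is at least $2$, which proves the lemma. ∎

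To prove (4), order the weights as $\sigma_1\ge\dots\ge\sigma_d$ and set $\sigma_{d+1}=0$. Put
$$\delta=\|\hat T-T\|_{\rm sp},\qquad \tau_j=\|T(f_j,g_j)\|,\qquad Z_j=\sum_{i\le j}(\sigma_i-\tau_i).$$
Restrict to the finite-dimensional spans of the vectors involved, and use the Jordan–Wielandt symmetrization $S((f,g))=2T(f,g)$. It is diagonal, with values $\pm u_k$ at $(a_k,\pm b_k)/\sqrt2$ and zero on their orthogonal complement.

For $j<d$, apply Lemma S1 to the $2j$ vectors $(f_i,\pm g_i)/\sqrt2$, $i\le j$, for which $Z=2Z_j$. Since $2\|f\|\|g\|\le\|f\|^2+\|g\|^2$, some pair admissible at step $j+1$ has $\|T(f,g)\|\ge\sigma_{j+1}-4Z_j$. Thus $\tau_{j+1}\ge\sigma_{j+1}-4Z_j-2\delta$. It follows that $Z_{j+1}\le5Z_j+2\delta$, so $Z_j\le5^j\delta/2$. Summation by parts gives
$$\mathcal L^2=\sum_j(\sigma_j^2-\tau_j^2)\le2\sum_j\sigma_j(\sigma_j-\tau_j)=2\sum_jZ_j(\sigma_j-\sigma_{j+1})\le5^d\sigma_1\delta .$$

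For the converse, let $J={\rm diag}(1,-1)$ and $E=e_1e_2^{\mathsf T}$, and define
$$T_\kappa(f,g)=\big(f^{\mathsf T}g,\ \tfrac12\sqrt\kappa\,f^{\mathsf T}Jg\big).$$

**Lemma S2.** *As $\kappa\to0$, suppose that $\hat T(f,g)=T_\kappa(f,g)+(\kappa f^{\mathsf T}Eg,0)+o(\kappa)$ uniformly over unit $f,g$, and that $\nu=E+o(1)$. For small $\kappa$ and every CP-sequence of $\hat T$, the Frobenius distance from $J$ to ${\rm span}\{f_1g_1^{\mathsf T},f_2g_2^{\mathsf T},\nu\}$ is at least $1/2$.*

*Proof.* For $f=(\cos a,\sin a)$ and $g=(\cos b,\sin b)$,
$$\|\hat T(f,g)\|^2\le\cos^2(a-b)+\kappa|\sin(a+b)|+\kappa|\sin(a-b)|+\kappa/4+o(\kappa).$$
The value at $a=b=\pi/4$ is $1+\kappa+o(\kappa)$. At a maximizer, therefore, $\sin(a-b)=o(1)$ and $|\sin(a+b)|\ge3/4-o(1)$.

The second pair is determined up to signs by orthogonality. The two rank-one matrices span the same plane as the rotation through $a-b$ and the reflection $\cos(a+b)J+\sin(a+b)(E+E^{\mathsf T})$. Along a convergent subsequence, the span in the lemma thus tends to ${\rm span}\{I,E,xJ+yE^{\mathsf T}\}$, where $x^2+y^2=1$ and $|y|\ge3/4$. The squared distance from $J$ to this space is $2y^2/(2x^2+y^2)\ge9/16$. ∎

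Taking $T=T_\kappa$ and a zero remainder gives $\|\hat T-T\|=\kappa$ and $\mathcal L\ge\sqrt\kappa/4$. ∎

### S.3 Proof of Theorem 3

**Step 1. Parameters and the objective.** Let $\eta=1/100$. We fix a large absolute constant $\Lambda$ in Step 6, and take $\gamma>0$ sufficiently small depending on $\Lambda$. Constants in $O(\cdot)$ do not depend on $\Lambda$ or $\gamma$. Set
$$N=\lfloor\eta/(\Lambda\gamma^2)\rfloor,\qquad M=\lfloor\gamma N\rfloor,\qquad\theta=e^{-\gamma N/4}.$$

Divide the coordinates of $\mathbb R^{MN}$ into $M$ consecutive blocks of length $N$. Write $k=(m,i)$ for the $i$th index of block $m$, and put
$$t_m=\tfrac1{10}(1+\eta)^{m-M},\qquad\tau_k=t_m\{1-\Lambda\gamma^2(i-1)\},\qquad r_k=(1-3t_m)^{1/2}.$$
Then $(1-\eta)t_m\le\tau_k\le t_m$, $r_k\ge0.8$, $t_1\le e^{-\gamma N/200}$ and $\theta\le\gamma^2t_1$. The slow decrease of $\tau_k$ forces the order of selection, in the spirit of Kahan's (1966) example for column pivoting.

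Let $\chi_i=(1-\gamma)^{(i-1)/2}$, and let $\psi_m$ be the unit vector in the direction of $\sum_i\chi_ie_{(m,i)}$. Define linear forms $\ell_k(x)=x[k]$, except that
$$\ell_{(m,1)}(x)=x[(m,1)]+\theta\langle x,\psi_{m+1}\rangle\qquad(m<M).$$
With an orthonormal basis $\omega_0,\dots,\omega_{MN}$ of $\mathcal W$, define
$$Q(x)=\sum_kr_kx[k]^2\,\omega_0+\sum_k\ell_k(x)^2z_k,\qquad z_k=\sqrt{\tau_k}\Big(\omega_k+\sum_{y>k}\zeta_{yk}\omega_y\Big).$$
The coefficients $\zeta_{yk}$ will be chosen one row $y$ at a time, subject to
$$\sum_y|\zeta_{yk}|\le8\gamma\quad\text{for every }k.\tag{S2}$$

Write $Q(x,x')$ for the associated symmetric bilinear map. On unit vectors, replacing all the $\ell_k$ by coordinates changes it by at most $3\theta$. We use this in norm estimates without further comment. Let $Q_j$ be the projection of $Q$ onto ${\rm span}\{\omega_0,\dots,\omega_j\}$. It depends only on the rows $y\le j$.

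**Step 2. The induction hypothesis.** Set $f_0=\psi_1$ and $J=(M-1)N$. We construct orthonormal vectors $f_0,f_1,\dots,f_J$. Before constructing $f_j$, where $j=(m,i)$, we assume the following.

**(H1)** For $1\le n<j$, we have $f_n[n]^2\ge1-3\gamma$. Also $\ell_k(f_n)=0$ unless $k$ is in the block of $n$ or the next block.

**(H2)** The space $\mathcal X_j=\{f_0,\dots,f_{j-1}\}^\perp$ is orthogonal to $\psi_m$ and equals $(\mathcal E\cap h^\perp)\oplus\mathcal Y_m$, where:

- $\mathcal Y_m$ consists of the vectors supported on blocks after $m$ and orthogonal to $\psi_{m+1}$;
- $\mathcal E={\rm span}\{e_{(m,i)},\dots,e_{(m,N)},b\}$, for a unit vector $b\in{\rm span}\{e_{(m,1)},\dots,e_{(m,i-1)},\psi_{m+1}\}$;
- $h$ is the unit vector in the direction of $\sum_{n=i}^N\chi_ne_{(m,n)}+\vartheta_ib$.

**(H3)** If $i=1$, then $b=\psi_{m+1}$ and $\vartheta_1=0$. If $i\ge2$, then
$$\tfrac14\theta^2(1-\gamma/4)^{i-2}\le\vartheta_i^2\le4\theta^2(1+\gamma/4)^{i-2}.$$

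These conditions hold at $j=1$. They imply
$$h[j]^2\le2\gamma,\qquad\text{and}\qquad h[j]^2\ge\gamma/2\ \text{ if } i\le N/4.\tag{S3}$$
Indeed,
$$h[j]^2=\frac{\chi_i^2}{\{\chi_i^2-(1-\gamma)^N\}/\gamma+\vartheta_i^2}.$$
The upper bound is clear for $i=1$. For $i\ge2$, (H3) gives $\vartheta_i^2/(1-\gamma)^N\ge\frac14\theta^2e^{3\gamma N/4}\ge1/\gamma$, so $h[j]^2\le\gamma$. For $i\le N/4$, it gives $\vartheta_i^2\le4e^{-7\gamma N/16}\le\chi_i^2$, which proves the lower bound.

**Step 3. Choosing the coefficients.** Put $n_y=\min(y-1,J)$. Once $f_1,\dots,f_{n_y}$ are known, we choose row $y$ so that
$$\langle Q(f_n),\omega_y\rangle=0\qquad(1\le n\le n_y).\tag{S4}$$
Define $\Gamma_{kn}=(\tau_k/\tau_n)^{1/2}\ell_k(f_n)^2-\mathbf 1\{k=n\}$ for the vectors already constructed, and let the other columns of $\Gamma$ be zero. By (H1), every column has absolute sum at most $7\gamma$.

Set $\zeta_{yk}=0$ for $k>n_y$. Then (S4) reads
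$$\sum_{k\le n_y}\zeta_{yk}(I+\Gamma)_{kn}=-\Gamma_{yn}\qquad(n\le n_y).$$
The Neumann series solves this system and gives $|\zeta_{yk}|\le\sum_{a\ge1}(|\Gamma|^a)_{yk}$, where $|\Gamma|$ is the entrywise absolute value. This inequality persists as further columns of $\Gamma$ are filled in. Summing over $y$ gives the bound $7\gamma/(1-7\gamma)\le8\gamma$, so (S2) holds throughout.

**Step 4. Defining $f_j$.** Write $t=t_m$ and $r=r_j$. On vectors supported on blocks $m,\dots,M$, define the nonnegative quadratic form $\pi(x)=\sum_k(r-r_k)x[k]^2$. On these blocks $\tau_k\le t+(r-r_k)$. Also $r\pi(b)\le3\eta t$. The estimates for $Q$ below hold for any choice of the remaining rows that satisfies (S2).

*(a) Expansion near a coordinate vector.* Let $x\in\mathcal X_j$ be a unit vector, let $y$ be in block $m$, and put $\nu=1-x[y]^2$ and $c_y(x)=\tau_y\nu+r\pi(x)$. Then
$$\|Q(x)\|^2=r^2+\tau_y-2c_y(x)+O\{\gamma^2t+\nu^2t+\nu\pi(x)\}.\tag{S5}$$
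To see this, note that the $\omega_0$-coordinate is $r-\pi(x)$, with $\pi(x)\le\nu$. Up to $O(\theta)$, the remaining part is $(1-\nu)z_y+\sum_{k\ne y}x[k]^2z_k$. By Cauchy–Schwarz,
$$B:=\sum_{k\ne y}x[k]^2\sqrt{\tau_k}\le\{\nu^2t+\nu\pi(x)\}^{1/2}.$$
By (S2), the sum over $k\ne y$ has norm $O(B)$ and inner product $O(\gamma\sqrt t\,B)$ with $z_y$. Finally, $\|z_y\|^2=\tau_y+O(\gamma^2t)$. This proves (S5). The same proof applies to $Q_j$ when $y=j$.

*(b) Localization.* Suppose a unit vector $x\in\mathcal X_j$ has $\|Q(x)\|^2\ge r^2+\tau_j-O(\gamma t)$. We claim that $1-x[y]^2=O(\gamma)$ for some $y\ge j$ in block $m$. Jensen's inequality and (S2) give
$$\|Q(x)\|^2\le\sum_kx[k]^2\big\{r_k^2+\tau_kx[k]^2+17\gamma\tau_k\big\}+O(\theta).$$
For $k$ in a later block, the expression in braces is at most $r^2+\tau_j-\eta t+O(\gamma t)$. For $k<j$ in block $m$, it is $r^2+O(\gamma t)$, because $x\perp f_k$ forces $x[k]^2\le3\gamma$. One of the remaining indices $y$ must therefore satisfy $\tau_yx[y]^2\ge\tau_j-O(\gamma t)$. Since $\tau_y\le\tau_j$, the claim follows.

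For $Q_j$, the terms $\tau_kx[k]^2$ with $k>j$ are absent, so the claim holds with $y=j$. In either case, (S5) then shows that $c_y(x)=O(\gamma t)$ and that the remainder in (S5) is $O(\gamma^2t)$.

*(c) The cost of orthogonality to $h$.* Consider $A(v)=\tau_j\|v\|^2+r\pi(v)$ on $\mathcal E\oplus\mathcal Y_m$. It has no cross terms between the two summands, and is diagonal in the stated basis of $\mathcal E$. With $h_b=\langle h,b\rangle$, set
$$D=\langle h,A^{-1}h\rangle=\frac{1-h_b^2}{\tau_j}+\frac{h_b^2}{\tau_j+r\pi(b)},\qquad\text{so that}\quad\tau_j\le1/D\le(1+4\eta)\tau_j .$$
The minimum of $A(v)$ subject to $v\perp e_j$ and $\langle h,v\rangle=-h[j]$ is
$$\frac{h[j]^2}{D-h[j]^2/\tau_j}=\frac{h[j]^2}{D}+O(\gamma^2t).$$
Normalizing $e_j+v\in\mathcal X_j$ and applying (S5) gives
$$\max_{x\in\mathcal X_j,\ \|x\|=1}\|Q_j(x)\|^2\ge r^2+\tau_j-2h[j]^2/D-O(\gamma^2t).\tag{S6}$$

Define $f_j$ to be a maximizer in (S6), with $f_j[j]>0$. By (b) and (S5), $c_j(f_j)\le h[j]^2/D+O(\gamma^2t)$. Hence
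$$f_j[j]^2\ge1-3\gamma,\qquad\pi(f_j)=O(\gamma t).\tag{S7}$$

**Step 5. Closing the induction.** Write $f=f_j$ and $w=Q_j(f)=\rho\,\omega_0+w'$. Here $\rho=r-\pi(f)$ and $w'=\sqrt{\tau_j}\,\omega_j+O(\gamma\sqrt t)$. Consequently
$$a:=\|w\|^2-\rho r=\tau_j+O(\gamma t),\qquad\langle w,z_j\rangle=\tau_j+O(\gamma t),\qquad\langle w,z_k\rangle=O(\gamma t)\ \ (k<j).$$

The forms $\ell_k$ from earlier blocks vanish on $\mathcal X_j$, by (H2). Thus, on $\mathcal X_j$, the form $\|w\|^2\|x\|^2-\langle w,Q_j(x)\rangle$ equals
$$G(x)=a\|x\|^2+\rho\pi(x)-\sum_{(m,1)\le k\le j}\langle w,z_k\rangle\ell_k(x)^2 .$$
Regard $G$ as a symmetric operator on $\mathcal E\oplus\mathcal Y_m$. The first-order condition at $f$ says that $Gf\perp\mathcal X_j$, so $Gf=a\mu h$ for a scalar $\mu$.

The operator $G$ preserves $\mathcal Y_m$ and is positive definite there. Hence $f\in\mathcal E$, which together with (S7) and $f\perp\psi_m$ proves (H1) for $f_j$. Moreover, $Ge_y=ae_y$ for $y>j$ in block $m$, so $f[y]=\mu h[y]$. Therefore $f-\mu h\in{\rm span}\{e_j,b\}$.

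We show below that the $e_j$-coordinate of $f-\mu h$ is nonzero, so that this vector is a multiple of $e_j+\alpha b$ for some $\alpha$. Orthogonality to $f$ and $h$ is then the same as orthogonality to $e_j+\alpha b$ and $h$. Projecting $h$ onto $(e_j+\alpha b)^\perp$ gives the next instance of (H2), with
$$b_{\rm new}=\frac{b-\alpha e_j}{\sqrt{1+\alpha^2}},\qquad\vartheta_{i+1}=\frac{\vartheta_i-\alpha\chi_i}{\sqrt{1+\alpha^2}}.\tag{S8}$$

*Case $i=1$.* Here $h_b=0$, and the $b$-coordinate of $Gf=a\mu h$ reads
$$\{a+\rho\pi(b)\}\langle f,b\rangle=\langle w,z_j\rangle\,\theta\,\ell_j(f).$$
So $\langle f,b\rangle/\theta\in[0.9,1.1]$. From $f\perp h$ we get $f[j]-\mu h[j]=f[j]/(1-h[j]^2)=1+O(\gamma)$. Hence $\alpha/\theta\in[0.8,1.2]$, and (S8) gives (H3) for $\vartheta_2$.

*Case $i\ge2$.* Now $\ell_j(b)=0$ and $\ell_k(e_j)=0$ for $k<j$. So $b$ is an eigenvector of $G$, with eigenvalue $a+\rho\pi(b)+O(\gamma t)$. It follows that $\langle f,b\rangle=(1+\varrho)\mu h_b$ with $|\varrho|\le4\eta$. The equation $\langle f,h\rangle=0$ becomes
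$$h[j]f[j]+\mu\,(1-h[j]^2+\varrho h_b^2)=0 .$$
Thus $-1.1\,h[j]\le\mu\le0$ and $f[j]-\mu h[j]\ge0.9$. Consequently
$$|\alpha|=\frac{|\varrho\mu h_b|}{f[j]-\mu h[j]}\le5\eta\,h[j]\,|h_b| .$$
Since $h_b\chi_i=h[j]\vartheta_i$, we obtain $|\alpha\chi_i|\le5\eta h[j]^2|\vartheta_i|$ and $\alpha^2\le25\eta^2h[j]^2$. By (S8) and (S3),
$$|\vartheta_{i+1}^2/\vartheta_i^2-1|\le11\eta h[j]^2\le\gamma/4,$$
which propagates (H3).

After step $i=N$, the new space $\mathcal E$ is spanned by $b_{\rm new}$, and $\vartheta_{N+1}\ne0$. The new $\mathcal E\cap h^\perp$ is therefore zero, and $\mathcal X_{j+1}=\mathcal Y_m$. When $m+1<M$, this is exactly (H2)–(H3) at the start of block $m+1$. The construction of $f_1,\dots,f_J$ and $Q$ is complete.

**Step 6. Global optimality.** By (S4), $Q(f_j)=Q_j(f_j)=w$. We now prove that $\pm f_j$ are the only maximizers of the full objective $\|Q(x)\|$ on the unit sphere of $\mathcal X_j$. Let $x$ be a maximizer. By (S6) and Step 4(b), $1-x[y]^2=O(\gamma)$ for some $y=j+n$ in block $m$, with $n\ge0$.

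Suppose $n\ge1$, and put $v=x-x[y]e_y$. Since $\langle h,v\rangle=-h[y]x[y]$, Cauchy–Schwarz gives
$$c_y(x)\ge\frac{\tau_y}{\tau_j}A(v)\ge\frac{\tau_y}{\tau_j}\,\frac{h[y]^2x[y]^2}{D}\ge\frac{h[j]^2}{D}-O(n\gamma^2t).$$
The last step uses $h[y]^2=(1-\gamma)^nh[j]^2$, $\tau_y/\tau_j\ge1-n\gamma$ and (S3). Since $\tau_y=\tau_j-n\Lambda\gamma^2t$, (S5) yields
$$\|Q(x)\|^2\le r^2+\tau_j-2h[j]^2/D-n\Lambda\gamma^2t+O(n\gamma^2t).$$
For a sufficiently large absolute constant $\Lambda$, this contradicts (S6).

Thus $y=j$, and $x=f\cos\phi+v\sin\phi$, where $v\in\mathcal X_j$ is a unit vector orthogonal to $f=f_j$ and $\sin^2\phi=O(\gamma)$. Put $p=t+\pi(v)$. By (S7), $v[j]^2\le3\gamma$. We need three estimates:
$$\|Q(f,v)\|^2=O(\gamma p),\qquad\|Q(v)-w\|^2=O(p),\qquad\langle w,w-Q(v)\rangle\ge p/2.\tag{S9}$$

For the first, the $\omega_0$-coordinate is $-\pi(f,v)$, whose square is at most $\pi(f)\pi(v)$. The remaining part has norm at most a constant times
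$$\sqrt t\,|v[j]|+\Big(\sum_{k\ne j}\tau_kf[k]^2\Big)^{1/2}+\theta=O(\sqrt{\gamma t}).$$
For the other two, the $\omega_0$-coordinate of $Q(v)$ is $r-\pi(v)$. Its remaining part has norm $O(\sqrt p)$ and $\omega_j$-coordinate $O(\gamma\sqrt t)$. This gives the second estimate, and also
$$\langle w,w-Q(v)\rangle=\rho\pi(v)+\tau_j+O(\gamma p)\ge p/2.$$

Stationarity gives $\langle w,Q(f,v)\rangle=\langle w,Q_j(f,v)\rangle=0$. Also
$$Q(x)-w=2\sin\phi\cos\phi\,Q(f,v)+\sin^2\phi\,\{Q(v)-w\}.$$
Combining these facts with (S9),
$$\|Q(x)\|^2-\|w\|^2=2\langle w,Q(x)-w\rangle+\|Q(x)-w\|^2\le-\{1-O(\gamma)\}\,p\sin^2\phi .$$
Hence $x=\pm f_j$.

Uniqueness extends to pairs. Suppose $(x,x')$ maximizes $\|Q(x,x')\|$ over unit vectors in $\mathcal X_j$, and let $\bar w$ be the unit direction of $Q(x,x')$. Then $(x,x')$ is a leading singular pair of the symmetric form $\langle\bar w,Q(\cdot,\cdot)\rangle$ on $\mathcal X_j$. Every unit eigenvector whose eigenvalue has maximal modulus maximizes $\|Q(\cdot)\|$, and so equals $\pm f_j$. Therefore $x,x'\in\{\pm f_j\}$.

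**Step 7. The two tensors.** Put $u_k=r_k\omega_0+z_k$ and $P=I-\psi_1\psi_1^{\mathsf T}$. Define
$$T(f,g)=\sum_kf[k]g[k]u_k,\qquad\hat T(f,g)=Q(Pf,Pg)+\langle f,\psi_1\rangle\langle g,\psi_1\rangle\,\omega_0 .$$
We have $0.8\le\|u_k\|\le1-t_1/2$, so $\|Q\|_{\rm sp}\le1-t_1/2+3\theta<1$. The first pair of any CP-sequence of $\hat T$ is therefore $(\pm f_0,\pm f_0)$. By Step 6, the next $J$ pairs are $(\pm f_j,\pm f_j)$, $j=1,\dots,J$.

On the first block, $T(f,g)=\langle f,g\rangle\omega_0+T'(f,g)$ with $\|T'\|^2\le2Nt_1$. Compressing by $P$ and adding the rank-one term leaves $\langle f,g\rangle\omega_0$ and the other blocks unchanged. Since $\|Q-T\|\le3\theta M$,
$$\|\hat T-T\|\le3\theta M+\sqrt{2Nt_1}\le e^{-c_1/\gamma}$$
for an absolute constant $c_1>0$.

A full CP-sequence consists of two orthonormal bases. Hence $\mathcal L^2$ is the sum, over its pairs $(f,g)$, of the nonnegative terms $\|T(f,\cdot)\|^2-\|T(f,g)\|^2$. For the pair $(\pm f_j,\pm f_j)$, this term equals
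$$\sum_{k<k'}f_j[k]^2f_j[k']^2\|u_k-u_{k'}\|^2\ \ge\ f_j[j]^2\,(1-f_j[j]^2)\min_{k\ne j}\|u_j-u_k\|^2.\tag{S10}$$

Take $j=(M-1,i)$ with $i\le N/4$. Comparing $\omega_j$-coordinates shows that the minimum is at least $\tau_j/2\ge1/25$. Since $f_j\perp h$, (S3) gives $1-f_j[j]^2\ge h[j]^2\ge\gamma/2$. Each of these $\lfloor N/4\rfloor$ terms is thus at least $\gamma/100$. So $\mathcal L^2\ge c_2/\gamma$ for an absolute constant $c_2>0$.

Finally, $MN\asymp\gamma^{-3}$. Given a large $d$, choose $\gamma\asymp d^{-1/3}$ with $MN\le d$, and append $d-MN$ diagonal components of weight $1/2$ to both tensors. The first $J+1$ maxima exceed $1/2$, so the corresponding pairs are unchanged, as is (S10). ∎

### S.4 Proofs of Theorems 4–6

**Proof of Theorem 4.** The moment condition gives $\|\hat\Sigma_{YY}-\Sigma_{YY}\|_{\rm HS}=O_P(n^{-1/2})$. Positive operators satisfy $\|A^{1/2}-B^{1/2}\|_{\rm op}\le\|A-B\|_{\rm op}^{1/2}$, by operator monotonicity of the square root. Thus (1) and (3) give $\|\hat T-T\|=O_P(\delta_n+n^{-1/4})$. This is $O_P(\delta_n)$, because $\delta_n\ge2n^{-1/4}$ when $\epsilon_n\le1$. Now apply Theorems 1 and 2. ∎

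In a Gaussian model, conditional expectations are linear. Therefore
$$\mathcal P=\min_A\|\Sigma^{1/2}(R-A)\|_{\rm HS},\qquad\mathcal L=\min_A\|R-A\|_{\rm HS},\tag{S11}$$
where $A$ ranges over operators with range in ${\rm span}\{f_jg_j^{\mathsf T}\}$.

**Proof of Theorem 5.** Write $\epsilon=\epsilon_n$ and $\kappa=\epsilon^\beta$. In the notation of Lemma S2, take
$$T=T_\kappa/2,\qquad\nu=\frac{E-\kappa I}{\sqrt{1+2\kappa^2}},\qquad\Sigma={\rm Id}-(1-\epsilon)\,\nu\otimes\nu .$$
For large $n$ we have $\|T\|<1$ and $\|T\nu\|\le\kappa$. The model is thus well defined, and $S=\Sigma^{-\beta}T^*$ has $\|S\|_{\rm HS}\le2$.

The regularized population operator is
$$R_\epsilon=(\Sigma+\epsilon)^{-1}\Sigma R=\frac1{1+\epsilon}\Big\{{\rm Id}-\frac{1-\epsilon}2\,\nu\otimes\nu\Big\}R .$$
The two columns of $2(1+\epsilon)R_\epsilon$ are $I+\kappa E+o(\kappa)$ and $\frac12\sqrt\kappa J$. In particular, $\|R_\epsilon-R\|_{\rm HS}=O(\kappa)$.

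Write $\hat\Sigma_{FF}=\Sigma^{1/2}({\rm Id}+\Xi)\Sigma^{1/2}$ and $\hat\Sigma_{FY}=\hat\Sigma_{FF}R+\Sigma^{1/2}\Xi'$, where $\Xi,\Xi'=O_P(n^{-1/2})$. Then
$$\hat R-R_\epsilon=(\hat\Sigma_{FF}+\epsilon)^{-1}\Sigma^{1/2}\big\{\epsilon\,\Xi\,\Sigma^{1/2}(\Sigma+\epsilon)^{-1}R+\Xi'\big\}.$$
With probability tending to one, $\Sigma\preceq2\hat\Sigma_{FF}$, and then $\|(\hat\Sigma_{FF}+\epsilon)^{-1}\Sigma^{1/2}\|_{\rm op}\le\epsilon^{-1/2}$. So $\hat R-R_\epsilon=O_P\{(n\epsilon)^{-1/2}\}=o_P(\kappa)$, which proves (1).

Also $\hat\Sigma_{YY}=I+o_P(\kappa)$. Hence $2(1+\epsilon)\hat T$ satisfies the hypothesis of Lemma S2 on events of probability tending to one. Since ${\rm Id}-\nu\otimes\nu\preceq\Sigma\preceq{\rm Id}$, (S11) gives $\mathcal L\ge\mathcal P\ge\frac14\sqrt\kappa\cdot\frac12$ on those events. ∎

**Proof of Theorem 6.** Take the tensors of Section S.3, without the final padding. Choose $1/\gamma\asymp\log(1/\epsilon)$ so that $\delta=\|\hat T-T\|\le\epsilon/100$. Append to both tensors $MN+1$ diagonal components with values $\omega_0/2,\dots,\omega_{MN}/2$. Call the results $T_0$ and $T_1$. They have $d=2MN+1$ coordinates, and the first $J+1$ pairs of every CP-sequence of $T_1$ are still $(\pm f_j,\pm f_j)$.

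Let $T_2\in\mathcal C_d$ be the diagonal part of $T_1$. Put $B=T_2^*$ and $\Delta=(T_1-T_2)^*$. Then
$$\|T_2-T_0\|\le\delta,\qquad\|\Delta\|_{\rm HS}\le\delta,\qquad B^*\Delta=0,\qquad B^*B\succeq I/4 .$$
The symmetric operator $K=\Delta B^\dagger+(\Delta B^\dagger)^*$ satisfies $KB=\Delta$ and $\|K\|_{\rm op}\le4\delta\le\epsilon/25$. Set
$$\Sigma=\epsilon(I+K)(\epsilon I-K)^{-1},\qquad\lambda=\frac1{2\|T_2\|}\asymp d^{-1/2}.$$
Then $I/2\preceq\Sigma\preceq2I$ and $(\Sigma+\epsilon)^{-1}\Sigma=(I+K)/(1+\epsilon)$.

In the Gaussian model $(\Sigma,\lambda T_2)$, as $n\to\infty$,
$$\hat R\to\frac{\lambda(I+K)B}{1+\epsilon}=\frac{\lambda T_1^*}{1+\epsilon},\qquad\hat\Sigma_{YY}\to I$$
almost surely. The first limit is within $\epsilon/2+\lambda\delta<\epsilon$ of $R$.

The sample tensor thus converges to a positive multiple of $T_1$. By compactness and induction on the step, limits of its successive maximizers are successive maximizers for $T_1$. Its first $J+1$ pairs therefore converge, up to signs, to $(f_j,f_j)$.

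The terms bounded in (S10) depend continuously on these pairs. Replacing the target $T_0$ by $T_2$ changes the error by at most $\delta$. So eventually $\mathcal L\ge c'\lambda d^{1/6}\asymp d^{-1/3}\asymp1/\log(1/\epsilon)$, and (S11) gives $\mathcal P\ge\mathcal L/\sqrt2$.

For the last assertion, take $\epsilon^{(k)}\downarrow0$. Choose increasing integers $n_k\ge(\epsilon^{(k)})^{-4}$ such that the stated event has probability at least $1-1/k$ in the $k$th model whenever $n\ge n_k$. For $n_k\le n<n_{k+1}$, use that model and $\epsilon_n=\epsilon^{(k)}$. With $\beta=1$, we have $\|S\|_{\rm HS}=\|\Sigma^{-1}R\|_{\rm HS}\le1$ and $\delta_n\le2\epsilon_n$. ∎
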